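# A Doubly Exponential Lower Bound for Averaging Viscosity Algorithms on Chains of Minimum-Norm LASSO Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we study chains of $m$ convex bilevel problems in which each stage selects the minimum-norm solution of a LASSO problem whose data depend on the earlier stages. Such chains arise in the training of multihidden-layer extreme learning machines. We construct a chain with four unknowns per stage on which every method that starts at the origin, and uses only convex combinations and forward–backward steps of size at most $2/L$, needs at least $(4/(25\varepsilon))^{2^{m-1}}$ steps to reach accuracy $\varepsilon$. The same exponent holds asymptotically for the two-step inertial algorithm of Suantai and Janngam, from any starting points, when its parameters are fixed in advance and its inertial tolerances are summable. We prove a matching upper bound for all chains with locally Lipschitz links, and we give a method outside these classes that converges linearly on every such chain. Finally, we exhibit a two-hidden-layer machine on which the published parameters, used with equal iteration counts, lead to a wrong limit.

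2020 *Mathematics Subject Classification.* 47H09, 65K10, 68T07, 90C25, 90C60.

*Key words and phrases.* convex bilevel optimization; LASSO; viscosity approximation; two-step inertial algorithm; lower bound; extreme learning machine.

## 1. INTRODUCTION

Bilevel optimization is a standard way to choose among the minimizers of a learning problem. We consider the outer problem

$$\min_{x\in S_*}\tfrac12\|x\|^2, \tag{1.1}$$

where, for a matrix $A$, a vector $b$ and $\lambda>0$, the set $S_*$ consists of the solutions of the LASSO problem:

$$S_*=\operatorname{argmin}_{x\in\mathbb R^d}\left\{\tfrac12\|Ax-b\|^2+\lambda\|x\|_1\right\}. \tag{1.2}$$

We write $\Lambda(A,b)$ for the unique solution of (1.1). The set $S_*$ is the fixed-point set of the forward–backward operator

$$T_cx=\operatorname{prox}_{c\lambda\|\cdot\|_1}\big(x-cA^\top(Ax-b)\big),$$

which is nonexpansive for $0<c\le 2/L$, where $L=\|A\|^2$.

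Moudafi's viscosity method [9] selects a fixed point by averaging a nonexpansive mapping with a contraction. Sabach and Shtern [12] used it in their bilevel method BiG-SAM, and Shehu et al. [14] added an inertial term. Recently, Suantai and Janngam [15] proposed the two-step inertial algorithm TIBiG-MSA. For problem (1.1), it reads

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1})+\theta_n'(x_{n-1}-x_{n-2}),\\ w_n=(1-s\alpha_n)y_n,\\ x_{n+1}=(1-\gamma_n)T_{c_n}w_n+\gamma_nT_{c_n}\big((1-\beta_n)w_n+\beta_nT_{c_n}w_n\big).\end{cases} \tag{1.3}$$

Here $s\in(0,1)$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$. The coefficients $\theta_n,\theta'_n$ are truncated so that each inertial term has norm at most $\alpha_n\tau_n$, where $\tau_n\to0$. (The last line of [15, Algorithm 2] has $\beta_n$ in place of the second $\gamma_n$. We follow [15, Algorithm 1], of which it is presented as a special case.)

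The convergence analysis in [15] concerns one problem with exact data. Its application to the multihidden-layer extreme learning machine (MELM), however, solves a *chain* of problems (1.1). The solution of one stage supplies the design matrix or the target of a later stage. Since $\Lambda$ is discontinuous in $A$, convergence at each stage does not imply convergence of the chain.

Several related quantitative results are known. Sabach and Shtern [12] proved an $O(1/n)$ rate for the inner objective, and Boţ et al. [3] obtained rates for both objectives under Hölderian growth. Shafiei et al. [13] obtained rates in distance for three objectives in one variable. These include a rate $O(n^{-1/2})$ for affine solution sets, which is optimal for their scheme with polynomial weights. Zhang et al. [19] proved an intractability result for zero-respecting methods, using instances that depend on the number of steps. All of these works assume exact data. For inexact data, Bastounis et al. [1] used the discontinuity of LASSO solutions to rule out algorithms with guaranteed accuracy. Balancing bias against data error is also classical in Tikhonov regularization [5]. These results do not determine the rate on a fixed chain, or whether a better choice of weights can stop the losses from compounding.

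Motivated by this question, we prove the following results.

1. On an explicit chain of length $m$, every averaging method (Definition 2.2) with $N$ steps at the first stage has final error at least $\frac4{25}N^{-1/2^{m-1}}$. The weights, step sizes and stopping rules may be adaptive (Theorem 3.1).
2. The same exponent holds for (1.3) with fixed parameters, summable $\tau_n$ and large iteration counts. If two consecutive stages use the same viscosity weights and iteration count, the error does not tend to zero (Theorem 3.2).
3. With suitable parameters, (1.3) has error $O(N^{-1/2^{m-1}})$ on every chain with locally Lipschitz links, so the exponent is sharp (Theorem 3.3).
4. A different first-order method converges linearly on every such chain (Theorem 3.4).

The depth-$m$ lower bounds concern the chain that we construct. For the particular links of the MELM, we prove the upper bounds and a failure of convergence at the second stage.

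Section 2 collects definitions and lemmas. Section 3 contains the main results, Section 4 applies them to extreme learning machines, and Section 5 concludes the paper.

## 2. PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $P_K$ is the metric projection onto $K$, and $t_+=\max\{t,0\}$. Inequalities between vectors are coordinatewise. We say that $(\tilde A,\tilde b)$ is *within $\delta$* of $(A,b)$ if $\|\tilde A-A\|+\|\tilde b-b\|\le\delta$.

**Definition 2.1.** *A chain of length $m$ consists of data $(A_1,b_1)$ and, for $2\le j\le m$, links $(X_1,\dots,X_{j-1})\mapsto(A_j,b_j)$. Its exact solution is defined recursively by*

$$X_j^*=\Lambda\big(A_j(X_1^*,\dots,X_{j-1}^*),\,b_j(X_1^*,\dots,X_{j-1}^*)\big).$$

*We always assume that each link is Lipschitz near the exact solution. A method is run on the chain one stage at a time: it computes $X_j$ from the data determined by the computed points $X_1,\dots,X_{j-1}$.*

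**Definition 2.2.** *An averaging method with $N\ge1$ steps sets $v_0=0$, computes*

$$v_k=T_{c_k}w_k,\qquad w_k\in\operatorname{conv}\{v_0,\dots,v_{k-1}\},\quad 0<c_k\le 2/L,\quad 1\le k\le N,$$

*and returns a point of $\operatorname{conv}\{v_0,\dots,v_N\}$. All choices, including $N$, may depend on any information, even on the exact solution.*

**Remark 2.1.** This is the general Mann scheme [4, 8] with variable step sizes. A viscosity step for (1.1) is a convex combination with the origin. Hence BiG-SAM and (1.3) with $\tau_n=0$, started at the origin, are averaging methods. So are their variants with more averaging substeps or with averaged outputs.

**Lemma 2.1** ([18]). *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-a_n)d_n+a_n\eta_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\eta_n\to0$. Then $d_n\to0$.*

Comparison with the sequence that satisfies this recursion with equality shows that the convergence is uniform over all such sequences with a common bound on $d_1$.

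**Lemma 2.2** (see [16]). *The vector $u^*=Ax$ is the same for all $x\in S_*$. Put $g^*=A^\top(b-u^*)/\lambda$. Then $\|g^*\|_\infty\le1$ and $S_*=\{x\in K^*:Ax=u^*\}$. Here $K^*=\prod_iK_i^*$, where $K_i^*$ is $[0,\infty)$ if $g_i^*=1$, is $(-\infty,0]$ if $g_i^*=-1$, and is $\{0\}$ otherwise.*

The next two lemmas are standard facts about the elastic net [20] and about error bounds [7]. We include their short proofs.

**Lemma 2.3.** *For $\mu>0$, let $w(\mu)$ minimize $\frac12\|Ax-b\|^2+\lambda\|x\|_1+\frac\mu2\|x\|^2$, and put $w(0)=\Lambda(A,b)$. Then $w$ is Lipschitz on some interval $[0,\mu_0]$ with $\mu_0>0$.*

*Proof.* Comparison with $w(0)$ gives $\|w(\mu)\|\le\|w(0)\|$. Every cluster point as $\mu\to0$ lies in $S_*$, so $w(\mu)\to w(0)$. If $w(\mu)$ has sign vector $\sigma$ and support $J$, then

$$w_J(\mu)=(A_J^\top A_J+\mu I)^{-1}(A_J^\top b-\lambda\sigma_J).$$

By the optimality conditions, the set of $\mu$ with sign vector $\sigma$ is described by finitely many rational inequalities. It is therefore a finite union of intervals and points, so the sign vector is constant for small $\mu>0$. Thus $w$ is a bounded rational function there, and such a function is smooth up to $0$. □

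**Lemma 2.4.** *Let $G:\mathbb R^d\to\mathbb R^d$ be averaged and piecewise affine, with $\operatorname{Fix}(G)\ne\emptyset$. For every $x$, there are $\bar x\in\operatorname{Fix}(G)$, $C>0$ and $q\in(0,1)$ such that $\|G^nx-\bar x\|\le Cq^n$.*

*Proof.* By Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [11], we have $\operatorname{dist}(v,\operatorname{Fix}(G))\le C\|v-Gv\|$ whenever $\|v-Gv\|$ is small. Averagedness gives $\rho>0$ with

$$\|Gv-p\|^2\le\|v-p\|^2-\rho\|v-Gv\|^2\qquad(p\in\operatorname{Fix}(G)).$$

Hence the residuals of the orbit tend to zero, and its distance to $\operatorname{Fix}(G)$ eventually decreases geometrically. By Fejér monotonicity [2], the distance to the limit is at most twice that distance. □

For algorithm (1.3), we put $a_n=s\alpha_n$, $\eta_n=2\tau_n/s$ and

$$U_n=(1-\gamma_n)T_{c_n}+\gamma_nT_{c_n}\big((1-\beta_n)I+\beta_nT_{c_n}\big).$$

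Then $x_{n+1}=U_nw_n$ and $\|y_n-x_n\|\le a_n\eta_n$.

**Lemma 2.5.** *Let $T_{c_n}$ be $\rho$-Lipschitz with $\rho\le1$. For any $v$ and $w=(1-a_n)v$,*

$$\|x_{n+1}-T_{c_n}w\|\le\rho(1-a_n)\|x_n-v\|+a_n\eta_n+\beta_n\|T_{c_n}w-w\|.$$

*Proof.* The mapping $U_n$ is $\rho$-Lipschitz and $\|w_n-w\|\le(1-a_n)\|x_n-v\|+a_n\eta_n$. Moreover, $\|U_nw-T_{c_n}w\|\le\beta_n\|T_{c_n}w-w\|$. □

## 3. MAIN RESULTS

### 3.1. A lower bound for all averaging methods

Let

$$A(t)=\begin{bmatrix}1&t&1&0\\2&0&-2&0\\0&0&0&4\end{bmatrix},\qquad b=\begin{bmatrix}7\\4\\0\end{bmatrix},\qquad\lambda=4.$$

The chain $\mathcal C_m$ uses $(A(1),b)$ at stage $1$. At stage $j\ge2$ it uses $(A(t),b)$, where $t$ is the second coordinate of $X_{j-1}$.

For $A(1)$, the point $x^*=(2,1,0,0)$ is optimal, with $g^*=(1,1,1,0)$. By Lemma 2.2,

$$S_*=\{x^*+\zeta(1,-2,1,0):0\le\zeta\le\tfrac12\}.$$

Since $x^*$ is orthogonal to $(1,-2,1,0)$, we have $X_j^*=x^*$ for every $j$.

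Now fix $\delta\in[0,1]$ and consider $A(1-\delta)$. Its rows are orthogonal, so $L=16$ and $2/L=1/8$. The fourth unknown decouples and only serves to fix $L$. In Sections 3.1 and 3.2 we therefore work with the first three coordinates $x=(\xi_1,\xi_2,\xi_3)$. Define

$$r=1-\frac{\xi_1-\xi_3}2,\qquad h=\frac{\xi_1-2\xi_2-5\xi_3}6,\qquad z=\frac{\xi_1-2\xi_2+\xi_3}6,\qquad \ell=\frac{7\xi_1+16\xi_2+25\xi_3}{30}.$$

The functions $r,h,z$ are $1$-Lipschitz, and

$$z=h+\xi_3,\qquad 1-\xi_2=r+h+2z,\qquad \ell=1-r-\tfrac85h. \tag{3.1}$$

For $t\in[0,1]$, consider the convex sets

$$R=\{x\ge0:r\ge0,\ h\ge0\},\qquad R_t=\{x\in R:5z\ge t\ell\}.$$

They contain the origin. On $R$ we have $0\le h\le z$ and $r,\xi_2,\ell\in[0,1]$. In particular, $R_t$ grows as $t$ decreases. The inequality $5z\ge t\ell$ is homogeneous, so viscosity steps preserve it. The following lemma shows that forward–backward steps can lower $t$ only slowly, and never past $\sqrt\delta$.

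**Lemma 3.1.** *Let $\delta\in[0,1]$, $c\in(0,1/8]$, $x\in R$ and $x'=T_cx$. Use primes for values at $x'$. Then:*

*(i) $x'\in R$, $\;r'\ge(1-8c)r$ and $h'\ge\frac56cr$;*

*(ii) $z'\ge z$ and $z'\ge\min\{z+c\delta,\,c\}$;*

*(iii) if $x\in R_t$, then $x'\in R_{t'}$, where $t'=(t+c\delta)/(1+ct)\in[0,1]$;*

*(iv) $T_cw\ge0$ whenever $\|w-x\|\le3c$.*

*Proof.* Put $e=3-\xi_1-(1-\delta)\xi_2-\xi_3=3(r+h)+\delta\xi_2\ge0$. The gradient step sends $x$ to

$$x+c(e+4)(1,1-\delta,1)+8cr(1,0,-1).$$

The first two coordinates are nonnegative, and the third is at least $c(4-5r)\ge-c$. The proximal step sends each coordinate $p\ge-4c$ to $(p-4c)_+$. Since the gradient step is nonexpansive, (iv) follows. We also obtain $x'\ge0$ and

$$x'=x+ce(1,1,1)+8cr(1,0,-1)+(0,-D,k),\qquad D=\min\{c\delta(e+4),\ \xi_2+ce\},$$

where $k\ge0$, and $k>0$ only if $\xi_3'=0$. Note that $D\ge\min\{4c\delta,\xi_2\}\ge3c\delta\xi_2$. Substitution gives

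$$\begin{aligned}r'&=(1-8c)r+\tfrac12k,\\ z'&=z+\tfrac13D+\tfrac16k,\\ h'&=(1-3c)h+5cr+\big(\tfrac13D-c\delta\xi_2\big)-\tfrac56k\ \ge\ (1-3c)h+5cr-\tfrac56k.\end{aligned} \tag{3.2}$$

(i) The bound on $r'$ is immediate. If $k=0$, then $h'\ge5cr$. If $k>0$, then $h'=z'$ by (3.1), so $6h'=h'+5z'\ge5cr$. In both cases $x'\in R$.

(ii) Clearly $z'\ge z$. If $D=c\delta(e+4)$, then $z'\ge z+c\delta$. Otherwise,

$$z'\ge z+\tfrac13\xi_2+c(r+h)\ge c(2z+\xi_2+r+h)=c.$$

(iii) We have $t'\le1$ because $c(\delta-t)\le1-t$. If $D=\xi_2+ce$, then $\xi_2'=0$. In that case $5z'=\frac56(\xi_1'+\xi_3')\ge\ell'$, so $x'\in R_1\subset R_{t'}$. Otherwise $D\ge4c\delta$. Then (3.1) and (3.2), together with $\ell\le1$ and $h\le z$, give

$$5z'\ge5z+c\delta\ell+\tfrac56k,\qquad \ell'\le\ell+\tfrac{24}5ch+\tfrac56k\le\ell+5cz+\tfrac56k.$$

Consequently,

$$5z'-t'\ell'\ge5z(1-ct')+(c\delta-t')\ell\ge\big(t+c\delta-t'(1+ct)\big)\ell=0.\qquad\square$$

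**Theorem 3.1.** *Suppose that stage $j$ of $\mathcal C_m$ is solved by an averaging method with $N_j$ steps, for $1\le j\le m$. Then*

$$\|X_m-X_m^*\|\ge\frac4{25}\max_{1\le j\le m}N_j^{-1/2^{m-j}}.$$

*In particular, an error of at most $\varepsilon$ requires $N_1\ge(4/(25\varepsilon))^{2^{m-1}}$.*

*Proof.* Consider one stage with matrix $A(1-\delta)$, where $\delta\in[0,1]$. Put $t_k=\max\{\sqrt\delta,\,8/(k+8)\}$. The function $t\mapsto(t+c\delta)/(1+ct)$ is increasing, fixes $\sqrt\delta$, and is at least $t/(1+t/8)$. Its value at $t_k$ is therefore at least $t_{k+1}$. By convexity, Lemma 3.1(iii) and induction, $v_0,\dots,v_k\in R_{t_k}$. Hence the output after $N$ steps lies in $R_{t_N}$.

For $x\in R_t$, the identities (3.1) give

$$t\le5z+t(1-\ell)\le5z+r+\tfrac85h\le\tfrac52(1-\xi_2).$$

Let $1-\delta_j$ be the second coordinate of $X_j$, and let $\delta_0=0$. By induction, $\delta_j\in[0,1]$ and

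$$\delta_j\ge\tfrac25\max\Big\{\sqrt{\delta_{j-1}},\ \frac8{N_j+8}\Big\}.$$

The numbers $\hat\delta_j=\frac{25}4\delta_j$ thus satisfy $\hat\delta_j\ge\hat\delta_{j-1}^{1/2}$ and $\hat\delta_j\ge20/(N_j+8)\ge1/N_j$. Since $\|X_m-X_m^*\|\ge\delta_m$, the result follows. □

**Remark 3.1.** With seven stages, an error of $0.016$ requires at least $10^{64}$ steps. The proof also shows that if the first stage is given $A(1-\delta_0)$ with $\delta_0\in[0,1]$, then $\|X_m-x^*\|\ge\frac4{25}\delta_0^{1/2^m}$, however many steps are taken.

### 3.2. The two-step inertial algorithm

We now allow inertia and arbitrary starting points. At each stage, the starting points and the parameters of (1.3) are fixed in advance, and we assume:

(D1) $\sum_n\alpha_n=\infty$;

(D2) $c_n\in(0,2/L)$ and $c_n\to c\in(0,2/L)$;

(D3) $\sum_n\tau_n<\infty$.

Conditions (D1) and (D2) are assumed in [15]. Condition (D3) is stronger than the assumption $\tau_n\to0$ made there, but it holds for the choice $\tau_n=10^{14}/n^2$ used in the experiments. Different stages may use different parameters. Stage $j$ returns the iterate $x_{N_j}$.

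**Theorem 3.2.** *Let (1.3) be run on $\mathcal C_m$ under (D1)–(D3). There are $\vartheta>0$ and $N_0$, depending only on the parameters and starting points, such that the following hold whenever $N_1,\dots,N_m\ge N_0$:*

*(i) $\|X_m-X_m^*\|\ge\vartheta^2\max_jN_j^{-1/2^{m-j}}$;*

*(ii) if two consecutive stages have the same sequence $\{s\alpha_n\}$ and the same iteration count, then $\|X_m-X_m^*\|\ge\vartheta^2/2$.*

*Proof.* We first study one stage with matrix $A(1-\delta)$, where $\delta\in[0,1]$. All constants and indices chosen below are independent of $\delta$. Choose $c_0>0$ with $c_0\le c_n\le\frac18-c_0$ for all $n$, and put $\kappa=3c_0^2\le c_0$.

*Step 1: the iterates enter $R$.* Put

$$d_n=\operatorname{dist}(x_n,R),\qquad w_n^\circ=(1-a_n)P_Rx_n,\qquad x_{n+1}^\circ=U_nw_n^\circ.$$

Then $w_n^\circ\in R$ and $r(w_n^\circ)\ge a_n$. By Lemma 3.1(i), both points at which $T_{c_n}$ is evaluated in $U_nw_n^\circ$ lie in $R$ and satisfy $r\ge8c_0a_n$. Applying that lemma again gives

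$$x_{n+1}^\circ\in R,\qquad r(x_{n+1}^\circ)\ge2\kappa a_n,\qquad h(x_{n+1}^\circ)\ge2\kappa a_n. \tag{3.3}$$

By nonexpansiveness,

$$d_{n+1}\le\|x_{n+1}-x_{n+1}^\circ\|\le\|w_n-w_n^\circ\|\le(1-a_n)d_n+a_n\eta_n. \tag{3.4}$$

Lemma 2.1 shows that $d_n\to0$ uniformly in $\delta$. For all large $n$ we thus have $d_n\le c_0$ and $\eta_n\le\kappa$. Both evaluation points in $U_nw_n$ are then within $2c_0$ of $R$, so $x_{n+1}\ge0$ by Lemma 3.1(iv).

By (3.3), every nonnegative point within $2\kappa a_n$ of $x_{n+1}^\circ$ belongs to $R$. Applying this on the segment from $x_{n+1}^\circ$ to $x_{n+1}$ and using (3.4), we obtain

$$d_{n+1}\le(d_n-\kappa a_n)_+.$$

By (D1), $d_n=0$ from some index on. Choose $n_0$ such that $a_{n_0-1}>0$ and such that $x_n\in R$ and $\eta_n\le\kappa$ for all $n\ge n_0-1$. Stages with the same sequence $\{a_n\}$ are given the same $n_0$.

*Step 2: a scalar recursion.* Let $n\ge n_0-1$ and $t_n=z(x_n)/\kappa$. By (3.4),

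$$z(x_{n+1})\ge z(x_{n+1}^\circ)-a_n\eta_n.$$

Since $z\ge h$ on $R$, (3.3) yields $t_{n+1}\ge a_n$. Lemma 3.1(ii) and the linearity of $z$ give

$$z(x_{n+1}^\circ)\ge\min\{(1-a_n)z(x_n)+c_0\delta,\ c_0\}.$$

Combining these three inequalities, we obtain

$$(1+\eta_n/\kappa)\,t_{n+1}\ge F_n(t_n),\qquad F_n(t):=\min\big\{1,\max\{a_n,(1-a_n)t+\delta\}\big\}.$$

Define $\omega_{n_0}=1$ and $\omega_{n+1}=F_n(\omega_n)$. Each $F_n$ is nondecreasing and satisfies $F_n(\pi t)\ge\pi F_n(t)$ for $\pi\in[0,1]$ and $t\ge0$. By induction,

$$t_n\ge a_{n_0-1}\prod_{i=n_0}^{n-1}(1+\eta_i/\kappa)^{-1}\,\omega_n.$$

The products are bounded away from zero by (D3). Since $1-\xi_2\ge2z$ on $R$, there is $\vartheta\in(0,1]$ such that

$$\vartheta\,\omega_n\le1-\xi_2(x_n)\le1\qquad(n\ge n_0). \tag{3.5}$$

We take one $\vartheta$ for all stages, and let $N_0$ be the largest $n_0$.

*Step 3: proof of (i).* The average of $a_n$ and $(1-a_n)t+\delta$ with weights $t/(1+t)$ and $1/(1+t)$ equals $(t+\delta)/(1+t)\le1$. Hence $F_n(t)\ge(t+\delta)/(1+t)$, and induction gives $\omega_n\ge\max\{\sqrt\delta,1/n\}$. With $\delta_j$ as in the proof of Theorem 3.1, (3.5) implies $\delta_j\in[0,1]$ and

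$$\delta_j\ge\vartheta\max\{\sqrt{\delta_{j-1}},\,1/N_j\}.$$

Thus $\hat\delta_j=\delta_j/\vartheta^2$ satisfies $\hat\delta_j\ge\max\{\hat\delta_{j-1}^{1/2},1/N_j\}$, which proves (i).

*Step 4: proof of (ii).* Let stages $j$ and $j+1$ share $\{a_n\}$ and the count $N$. Put $p_i=\prod_{n=i}^{N-1}(1-a_n)$ for $n_0\le i\le N$, and let $\nu>0$ be the value of $\omega_N$ at stage $j$. Since $\omega_{n+1}\ge\max\{a_n,(1-a_n)\omega_n\}$, we have

$$p_{i+1}-p_i=a_ip_{i+1}\le\nu\qquad(n_0\le i<N).$$

Stage $j+1$ has $\delta=\delta_j\ge\vartheta\nu$. For that stage, let $k$ be the last index in $[n_0,N]$ with $\omega_k=1$. Then $\omega_N\ge p_k+\delta\sum_{i=k+1}^Np_i$, while

$$1-p_k^2=\sum_{i=k+1}^N(p_i-p_{i-1})(p_i+p_{i-1})\le2\nu\sum_{i=k+1}^Np_i.$$

It follows that $\omega_N\ge p_k+\frac\vartheta2(1-p_k^2)\ge\frac\vartheta2$. Therefore $\hat\delta_{j+1}\ge\frac12$, and Step 3 gives $\hat\delta_m\ge\frac12$. □

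### 3.3. A matching upper bound

From now on, $c(A)=1/\max\{1,\|A\|^2\}$. Let $T$ and $\tilde T$ be the forward–backward operators for $(A,b)$ and $(\tilde A,\tilde b)$, with steps $c(A)$ and $c(\tilde A)$. These operators are locally Lipschitz in the data. Hence, if the data are within $\delta\le1$, then

$$\|\tilde Tx-Tx\|\le C\delta \tag{3.6}$$

for $x$ in any given bounded set.

**Theorem 3.3.** *Consider any chain of length $m$ with locally Lipschitz links. At each stage, run (1.3) from fixed starting points, with $c_n=c(\tilde A)$ for the matrix $\tilde A$ supplied to that stage, with $\beta_n+\tau_n=O(1/n)$, and with $s\alpha_n=2/(n+1)$ for all large $n$. If $N_j=\lceil N^{1/2^{j-1}}\rceil$, then*

$$\|X_j-X_j^*\|=O\big(N^{-1/2^{j-1}}\big)\qquad(1\le j\le m),$$

*where the constants depend on the chain, the parameters and the starting points.*

*Proof.* Consider one stage whose data are within $\delta\le1$ of the exact data $(A,b)$, and put $c=c(A)$. For large $n$, use Lemma 2.3 to define

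$$\mu_n=\frac{a_n}{c(1-a_n)},\qquad \bar w_n=w(\mu_n),\qquad v_n=\frac{\bar w_n}{1-a_n}.$$

Then $\bar w_n-v_n=-c\mu_n\bar w_n$, and $\|\cdot\|_1$ has the same subdifferential at $v_n$ and at $\bar w_n$. The optimality condition for $\bar w_n$ is therefore exactly $T\bar w_n=v_n$. By Lemma 2.3,

$$\|v_n-\Lambda(A,b)\|=O(1/n),\qquad\|v_{n+1}-v_n\|=O(1/n^2).$$

By (3.6), $\|\tilde T\bar w_n-v_n\|\le C\delta$ and $\|\tilde T\bar w_n-\bar w_n\|\le C(\delta+1/n)$. Put $E_n=\|x_n-v_n\|$. Lemma 2.5, applied to $\tilde T$, gives

$$E_{n+1}\le\frac{n-1}{n+1}E_n+C(n^{-2}+\delta)\qquad(n\ge n_1).$$

Here $n_1$, $C$ and a bound on $E_{n_1}$ can be chosen independently of the perturbed data. Multiplying by $n(n+1)$ and summing, we obtain

$$\|x_n-\Lambda(A,b)\|\le C(1/n+n\delta)\qquad(n\ge n_1). \tag{3.7}$$

At stage $1$ we have $\delta=0$. If the assertion holds before stage $j$, then the Lipschitz property of the link gives $\delta=O(N^{-1/2^{j-2}})=O(N_j^{-2})$. The error at stage $j$ is then $O(1/N_j)$ by (3.7). □

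**Remark 3.2.** The total number of iterations is $O(N)$. With zero starting points and $\tau_n=0$, the method in Theorem 3.3 is an averaging method and satisfies (D1)–(D3). Hence the optimal worst-case exponent is exactly $1/2^{m-1}$ in the settings of both Theorem 3.1 and Theorem 3.2.

### 3.4. A linearly convergent method

The preceding cost comes from the class of methods, as the following algorithm shows. It first identifies the cone of Lemma 2.2. It then solves (1.1) by dual gradient steps, an idea related to the linearized Bregman method analyzed by Lai and Yin [6]. For our purpose, its main feature is that $N$ iterations amplify small data errors only polynomially in $N$.

---

**Algorithm 1** Cone identification followed by dual gradient steps

**Initialization:** Given $A$, $b$, $\lambda$ and $N\ge2$, put $c=c(A)$.

**Step 1.** Compute $u=A\,T_c^N(0)$ and $g=A^\top(b-u)/\lambda$.

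**Step 2.** Put $K=\prod_iK_i$, where

$$K_i=\begin{cases}[0,\infty),&g_i\ge1-1/N,\\(-\infty,0],&g_i\le-1+1/N,\\\{0\},&\text{otherwise.}\end{cases}$$

**Step 3.** Starting from $y_0=0$, compute $y_{n+1}=y_n+c(u-AP_KA^\top y_n)$ for $0\le n<N$. Return $P_KA^\top y_N$.

---

**Theorem 3.4.** *Consider any chain of length $m$ with locally Lipschitz links, and run Algorithm 1 with the same $N$ at every stage. There are $C\ge1$ and $q\in(0,1)$, depending on the chain, such that*

$$\|X_j-X_j^*\|\le(CN^2)^jq^N\qquad(1\le j\le m)$$

*for all large $N$. On $\mathcal C_m$, accuracy $\varepsilon\in(0,1)$ is reached with $N=O\big(m\log(m+1)+\log(1/\varepsilon)\big)$, where the implied constant is absolute.*

*Proof.* Fix the exact data $(A,b)$ of one stage, and let $u^*,g^*,K^*$ be as in Lemma 2.2. The mapping

$$Gy=y+c(u^*-AP_{K^*}A^\top y)$$

is a gradient step for the convex function $\frac12\|P_{K^*}A^\top y\|^2-\langle u^*,y\rangle$, whose gradient is $\|A\|^2$-Lipschitz. Hence $G$ is averaged [2].

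The point $P_{K^*}A^\top y$ minimizes $\frac12\|x\|^2-\langle y,Ax\rangle$ over $K^*$. Thus the fixed points of $G$ are the Lagrange multipliers of the problem

$$\min\{\tfrac12\|x\|^2:x\in K^*,\ Ax=u^*\}.$$

Multipliers exist because the constraints are polyhedral, and each of them satisfies $P_{K^*}A^\top y=\Lambda(A,b)$. Both $T$ and $G$ are averaged and piecewise affine. By Lemma 2.4, their orbits from $0$ converge with error $O(q^n)$ for some $q\in(0,1)$.

Now run Algorithm 1 with data within $\delta\le1$ of $(A,b)$. The nonexpansiveness of $\tilde T$, together with (3.6) on the bounded exact orbit, gives $\|\tilde T^N(0)-T^N(0)\|=O(N\delta)$. Hence

$$\|u-u^*\|+\|g-g^*\|\le C_1(q^N+N\delta).$$

Suppose that the right side is at most $1/N$, and that $2/N<1-|g_i^*|$ whenever $|g_i^*|<1$. Then $K=K^*$. The mapping in Step 3 is nonexpansive, and on the bounded orbit of $G$ it differs from $G$ by $O(q^N+N\delta)$. Therefore $\|y_N-G^N(0)\|=O(Nq^N+N^2\delta)$.

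We have thus found $C_2\ge\max\{1,C_1\}$ and $N_0$, depending only on $(A,b,\lambda)$, such that the output error is at most

$$C_2(Nq^N+N^2\delta) \tag{3.8}$$

whenever $N\ge N_0$ and the quantity (3.8) is at most $1$. The first assertion follows by induction on $j$, using the largest $q$ among the stages and absorbing the Lipschitz constants of the links into $C$.

In $\mathcal C_m$, all stages have the same exact data, and the data error at stage $j$ is at most $\|X_{j-1}-x^*\|$. So $C=2C_2$, $q$ and $N_0$ are absolute, and it suffices that $N\ge N_0$ and $(CN^2)^mq^N\le\varepsilon$. For every $\theta>0$ we have $m\log N\le\theta N+m\log(m/\theta)$. The choice $\theta=\frac14\log(1/q)$ gives the second assertion. □

## 4. APPLICATIONS

In this section, we return to the learning models that motivated the problem.

### 4.1. The MELM as a chain

Qu et al. [10] introduced the two-hidden-layer extreme learning machine (TELM), and Xiao et al. [17] extended it to more layers. Let $\mathbf H$ be the output of the first hidden layer, $\mathbf T$ the target matrix and $\phi$ the activation function. The formulation in [15, Section 4.4] takes, in order, the minimum-norm solutions of

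$$\min_{\boldsymbol\beta}\ \tfrac12\|\mathbf H\boldsymbol\beta-\mathbf T\|_F^2+\lambda\|\boldsymbol\beta\|_1, \tag{4.1}$$

$$\min_{\mathbf H_1}\ \tfrac12\|\mathbf H_1\boldsymbol\beta-\mathbf T\|_F^2+\lambda\|\mathbf H_1\|_1, \tag{4.2}$$

$$\min_{\mathbf W}\ \tfrac12\|[\mathbf 1\ \ \mathbf H]\mathbf W-\phi^{-1}(\mathbf H_1)\|_F^2+\lambda\|\mathbf W\|_1. \tag{4.3}$$

It then returns to (4.1) with $\mathbf H$ replaced by $\phi([\mathbf 1\ \ \mathbf H]\mathbf W)$. Our objectives are half of those in [15], which leaves the operator with step $1/L$ unchanged.

After vectorization, a machine with $k$ hidden layers is a chain of length $3k-2$. Its links are locally Lipschitz if $\phi$ is locally Lipschitz and $\phi^{-1}$ is defined and Lipschitz near the entries of each exact $\mathbf H_1$. This holds, for example, for the leaky ReLU. Under this assumption, Theorem 3.3 gives iteration counts for which TIBiG-MSA recovers all the exact weights in the limit, and Theorem 3.4 recovers them at a linear rate.

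### 4.2. A wrong limit for the TELM

The experiments in [15, Table 3] use

$$\alpha_n=\beta_n=\frac1{n+1},\qquad\gamma_n=\frac{0.9n}{n+1},\qquad c_n=\frac1L,\qquad\tau_n=\frac{10^{14}}{n^2}. \tag{4.4}$$

With these parameters, the failure described in Theorem 3.2(ii) already occurs between (4.1) and (4.2).

**Proposition 4.1.** *Let $\mathbf H=\operatorname{diag}(\frac12,1)$, $\mathbf T=(\frac32,\frac32)^\top$ and $\lambda=\frac12$. Each row of the exact $\mathbf H_1$ is $(\frac12,\frac12)$. Run (1.3) on (4.1) and then on (4.2), with the parameters (4.4), any $s\in(0,1)$, any fixed starting points and the same iteration count $N$. As $N\to\infty$, each computed row of $\mathbf H_1$ converges to*

$$\left(\frac12-\frac{3s}{8(1+s)},\ \ \frac12+\frac{3s}{8(1+s)}\right).$$

*Proof.* In (4.1) we have $L=1$. The forward–backward operator $T$ is $\frac34$-Lipschitz, its second coordinate is identically $1$, and $T(\xi_1,\xi_2)=(\frac34\xi_1+\frac14,1)$ for $\xi_1\ge0$. Thus the exact $\boldsymbol\beta$ is $(1,1)^\top$. The optimal rows in (4.2) are then the nonnegative vectors with sum $1$, which proves the first assertion.

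The point $v_n=(1/(1+3a_n),1)$ satisfies $T((1-a_n)v_n)=v_n$. Lemma 2.5 gives

$$\|x_{n+1}-v_{n+1}\|\le\tfrac34\|x_n-v_n\|+O(n^{-2}).$$

Hence the first stage returns $p=(1-\delta,1)$ with $\delta=3s/N+O(N^{-2})$.

At the second stage, the step is $c=1/\|p\|^2$, and the new operator $T$ acts separately on each row. Put $p^\perp=(-1,1-\delta)$ and $\sigma=\frac32-\frac c2(2-\delta)=1+O(\delta)$. For a row $w$,

$$Tw=c\Big[\sigma p+\big(\langle p^\perp,w\rangle+\tfrac12c\delta\big)p^\perp\Big],$$

provided that the right side has positive coordinates. Define

$$d_n=\frac{c\delta(n+1)}{2(1+s)},\qquad \bar v_n=c(\sigma p+d_np^\perp)\qquad(1\le n\le N).$$

Uniformly in $n\le N$, we have $0\le d_n\le\frac38+o(1)$ and $\bar v_n=\frac12(1-d_n,1+d_n)+O(\delta)$. These vectors are therefore positive for large $N$. Since $d_{n+1}=(1-a_n)d_n+\frac12c\delta$, we obtain $T((1-a_n)\bar v_n)=\bar v_{n+1}$ for $n<N$. Also,

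$$\|\bar v_{n+1}-(1-a_n)\bar v_n\|=O(a_n+\delta)=O(1/n).$$

Let $E_n$ be the Frobenius distance from the $n$th iterate to the matrix whose rows both equal $\bar v_n$. By Lemma 2.5,

$$E_{n+1}\le(1-a_n)E_n+Cn^{-2}\qquad(n<N),$$

where $C$ and a bound on $E_1$ are independent of $N$. The uniform form of Lemma 2.1 gives $E_N\to0$. Finally, $d_N\to3s/(4(1+s))$, which proves the claim. □

## 5. CONCLUSIONS

In this paper, we determined the cost of depth for viscosity methods on chains of minimum-norm LASSO problems with locally Lipschitz links. For averaging methods, and for TIBiG-MSA under (D1)–(D3), each added stage halves the best worst-case convergence exponent. Repeating one iteration count and one set of weights can prevent convergence, even for a two-hidden-layer machine. Algorithm 1 avoids both effects and converges linearly at every fixed depth.

Our examples rely on inner problems with more than one solution, which is the case in which the outer objective affects the answer. Two questions remain open: the exact exponent for the particular links (4.1)–(4.3), and whether nonsummable inertial tolerances can prevent the halving.

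## REFERENCES

[1] Bastounis, A.; Hansen, A.C.; Vlačić, V. The extended Smale's 9th problem – On computational barriers and paradoxes in estimation, regularisation, computer-assisted proofs and learning. arXiv:2110.15734 (2021).

[2] Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed. Springer, 2017.

[3] Boţ, R.I.; Chenchene, E.; Csetnek, E.R.; Hulett, D.A. Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025).

[4] Contreras, J.P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **199** (2023), 343–374.

[5] Engl, H.W.; Hanke, M.; Neubauer, A. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[6] Lai, M.-J.; Yin, W. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.* **6** (2013), 1059–1091.

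[7] Luo, Z.-Q.; Tseng, P. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM J. Control Optim.* **30** (1992), 408–425.

[8] Mann, W.R. Mean value methods in iteration. *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[9] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[10] Qu, B.Y.; Lang, B.F.; Liang, J.J.; Qin, A.K.; Crisalle, O.D. Two-hidden-layer extreme learning machine for regression and classification. *Neurocomputing* **175** (2016), 826–834.

[11] Robinson, S.M. Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* **14** (1981), 206–214.

[12] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), 640–660.

[13] Shafiei, A.; Kungurtsev, V.; Marecek, J. Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version.

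[14] Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **36** (2021), 1–19.

[15] Suantai, S.; Janngam, K. A novel fixed-point based two-step inertial algorithm for convex bilevel optimization in deep learning data classification. *Carpathian J. Math.* **42** (2026), no. 2, 369–392.

[16] Tibshirani, R.J. The lasso problem and uniqueness. *Electron. J. Stat.* **7** (2013), 1456–1490.

[17] Xiao, D.; Li, B.; Mao, Y. A multiple hidden layers extreme learning machine method and its application. *Math. Probl. Eng.* **2017** (2017), 1–10.

[18] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

[19] Zhang, H.; Chen, L.; Xu, J.; Zhang, J. Functionally constrained algorithm solves convex simple bilevel problems. *Adv. Neural Inf. Process. Syst.* **37** (2024).

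[20] Zou, H.; Hastie, T. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. Ser. B* **67** (2005), 301–320.
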